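# A Short Proof of the Suboptimality Bound for Worst-Case Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Miyaguchi (2024), a suboptimality bound for offline reinforcement learning (RL) with arbitrary data support, and of the resulting $O(\epsilon^{-2})$ sample complexity. The proof treats the two parts of the loss as one payoff, from which the dual weight cancels at the optimal value and advantage functions. It needs no saddle points, stability estimate or strong convexity. The resulting bound is linear in the approximation errors, where the original has square roots. The original proof uses two range conditions that its statement omits, and we show by counterexample that the statement fails without either one. We recover the published bound, with its constants, under these conditions, and we prove it with one explicit additional term in their absence.

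## 1 Introduction

Offline RL asks for a good policy given only previously recorded transitions. Most guarantees assume that the data cover an optimal policy. Miyaguchi (2024), hereafter [M], dispenses with this assumption by scoring each policy in the least favorable environment consistent with the data distribution. The main result there, Theorem 6.1 of [M], bounds the suboptimality in this score by the excess of a minimax loss plus approximation errors.

That loss has two parts. One fits a weight function through a regularized Lagrangian, and the other fits a policy to the weight function. The original proof identifies saddle points of the Lagrangian and shows by strong convexity that the primal solution is stable under function approximation. It then transfers this stability to the weight function, and finally to the policy.

However, the method never outputs a primal solution, and the analysis does not need one. The loss is a maximum over test functions, so any single choice of them gives a lower bound. At the optimal value and advantage functions, the weight function cancels between the two parts. What remains, up to a constant, is a weighted action value gap of the policy. This leads to two results.

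i) We prove the suboptimality bound from one lower and one upper estimate of the loss (Lemmas 5.1 and 5.2). The bound is linear in the approximation errors (Theorem 6.1). It gives the published bound under the conditions used by the published proof (Corollary 6.1), and the published sample complexity with no added condition (Corollary 6.2).

ii) We show that neither of those conditions can be dropped from the published bound (Proposition 6.1).

Table 1: **Ingredients of the two proofs.** Both also use the truncated environment and the performance difference identity.

| Ingredient | [M] | This paper |
|---|---|---|
| Decompositions of the Lagrangians | Lemmas E.1–E.3, 5.2 | One tangent inequality |
| Saddle points | Lemma 4.1, Theorem 5.2 | — |
| Stability of the primal solution | Lemma 5.3 | — |
| From the loss to the action value gap | Lemmas C.1, C.2, F.1, Corollary F.1 | Lemmas 5.1, 5.2 |
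| Dependence on $\epsilon_{\mathcal V},\epsilon_{\mathcal F}$ | $(\sqrt{\epsilon_{\mathcal V}}+\sqrt{\epsilon_{\mathcal F}})/(1-\gamma)$ | $\epsilon_{\mathcal V}$ |

Section 2 credits earlier work, and Section 3 states the published bound. Section 4 proves the standard facts we need about the truncated environment. Section 5 contains the two estimates, and Section 6 combines them. Section 7 concludes.

## 2 Related Work

The problem, the loss, the comparison weights and the error measures below are all due to [M]. So is the plan of bounding the average action value gap by means of a clipped weight. Our Lemma 5.2 corresponds to Lemma C.2 and Eq. (35) of [M], with a shorter derivation. Our main departure is Lemma 5.1, which makes the saddle-point and stability analysis unnecessary. We know of no other proof of the theorem.

Testing a Lagrangian at the optimal value function is an established device. Wang (2017) uses it in tabular problems, together with a lower bound on the state marginal of the dual variable. Ozdaglar et al. (2023) relate policy suboptimality to a primal gap under function approximation. They impose a similar lower bound, take the data distribution as the initial distribution, and obtain a gap-dependent rate under realizability. Neu and Okolo (2022) likewise analyze a duality gap at chosen comparator points. We apply the device to the Lagrangian and the policy extraction loss at once.

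The route through strong convexity is taken by Zhan et al. (2022) for weights, and by Uehara et al. (2023) and Mao (2023) for values. Mao (2023) also passes from an average advantage to suboptimality. That step rests on the performance difference identity of Kakade and Langford (2002), which we rederive in Corollary 4.1.

## 3 Preliminaries

Put $h:=1-\gamma$ and $x_+:=\max\{x,0\}$. For nonnegative weights $d,\nu$, not necessarily normalized, write

$$\langle d,v\rangle:=\sum_s d(s)v(s),\qquad \mathbb E_{d,\pi}[g]:=\sum_{s,a}d(s)\pi(a|s)g(s,a),\qquad \|g\|_{k,\nu}:=\Big(\sum\nu|g|^k\Big)^{1/k}.$$

**Environment and data.** The environment has finite state and action spaces $\mathcal S,\mathcal A$, rewards in $[0,1]$ with mean $r(s,a)$, transition kernel $T$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. Let $\mathcal Tv(s,a):=\sum_{s'}T(s'|s,a)v(s')$. The data are $n$ independent transitions with $(s,a)\sim\mu(s)\beta(a|s)$. Let $\chi$ be the indicator of $\operatorname{supp}(\mu\beta)$, and set

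$$\Pi_\beta:=\{\pi:\operatorname{supp}(\mu\pi)\subset\operatorname{supp}(\mu\beta)\},\qquad \bar\mu(s'):=\mu(s')+\gamma\,\mathbb E_{\mu,\beta}[T(s'|s,a)].$$

The worst-case value $\tilde J(\pi)$ is the infimum of $h\,\mathbb E^\pi[\sum_{t\ge0}\gamma^tr_t]$ over environments with the same data distribution. As in [M], these may contain an extra absorbing state with reward zero. Let $\tilde J^*:=\max_\pi\tilde J(\pi)$.

**Truncated value and weight functions.** In the truncated environment, each pair with $\chi=0$ pays nothing and leads to the absorbing state. Its reward and transition operator on $\mathcal S$ are $\tilde r:=\chi r$ and $\tilde{\mathcal T}v:=\chi\mathcal Tv$. Let $\tilde r^\pi,\tilde{\mathcal T}^\pi$ be their averages over $a\sim\pi(\cdot|s)$, and let $\tilde{\mathcal T}^\pi_*$ be the transpose of $\tilde{\mathcal T}^\pi$. For $p\ge0$, define

$$\tilde v^\pi:=(I-\gamma\tilde{\mathcal T}^\pi)^{-1}\tilde r^\pi,\qquad \tilde v^*:=\max_\pi\tilde v^\pi,\qquad \tilde\xi^*:=\tilde r+\gamma\tilde{\mathcal T}\tilde v^*-\tilde v^*,\qquad d_p^\pi:=h(I-\gamma\tilde{\mathcal T}_*^\pi)^{-1}p.$$

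The Neumann series gives $0\le\tilde v^\pi\le1/h$ and $d_p^\pi\ge hp$. By Bellman's optimality theorem (Puterman, 2014, Chapter 6), one policy attains $\tilde v^*$ at all states, and $\max_a\tilde\xi^*(s,a)=0$. Hence $-1/h\le\tilde\xi^*\le0$. With $\breve p^\pi:=\mu+h\tilde v^\pi\bar\mu$, set

$$\tilde w^\pi:=d^\pi_{p_0}/\mu,\qquad \breve w^\pi:=d^\pi_{\breve p^\pi}/\mu,\qquad \breve f^\pi:=\breve w^\pi\pi/\beta.$$

The first two are defined on $\operatorname{supp}(\mu)$ and the third on $\operatorname{supp}(\mu\beta)$. Note that $\breve w^\pi\ge h$.

**Loss function.** Fix classes $\mathcal V\subset\mathbb R_+^{\mathcal S}$ and $\Xi\subset\mathbb R^{\mathcal S\times\mathcal A}$, and a family $(f_\theta,w_\theta,\pi_\theta)_{\theta\in\Theta}$ with $f_\theta\in\mathbb R_+^{\mathcal S\times\mathcal A}$, $w_\theta\in\mathbb R^{\mathcal S}$ and $\pi_\theta$ a policy. As in [M], the extrema over these classes are taken to be attained. Let $\underline w_\theta:=\max\{h,w_\theta\}$, $\delta^{\rm TD}v:=r+\gamma\mathcal Tv-v$, and

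$$U(v):=h\langle\mu,v\rangle+\frac{h^2}2\|v\|_{2,\bar\mu}^2,\qquad K(v,f):=U(v)+\mathbb E_{\mu,\beta}[f\,\delta^{\rm TD}v].$$

The loss of worst-case minimax RL is

$$\mathcal L(\theta):=-\min_{v\in\mathcal V}K(v,f_\theta)+\max_{\xi\in\Xi}\big\{\mathbb E_{\mu,\beta}[f_\theta\xi]-\mathbb E_{\mu,\pi_\theta}[\underline w_\theta\xi]\big\},\tag{1}$$

and its excess is $\epsilon_{\rm est}(\theta):=\mathcal L(\theta)-\min_\Theta\mathcal L$.

**Approximation errors.** Fix a base policy $\pi_0$. Let $B_{\mathcal V},B_\Xi,B_{\mathcal F},B_{\mathcal W},B_\Pi$ be the largest uniform norms of $v,\xi,f_\theta,\underline w_\theta,\pi_\theta/\pi_0$ over the respective classes. Put $\bar B_{\mathcal V}:=\max\{1+\gamma B_{\mathcal V},B_{\mathcal V}\}$, which bounds $|\delta^{\rm TD}v|$ for $v\in\mathcal V$, and $\bar B:=\max\{\bar B_{\mathcal V},B_\Xi,\|\tilde\xi^*\|_\infty\}$. Define

$$\begin{aligned}
\epsilon_{\mathcal V}&:=\min_{v\in\mathcal V}\|v-\tilde v^*\|_{1,\bar\mu},\qquad\qquad \epsilon_\Xi:=\min_{\xi\in\Xi}\|\xi-\tilde\xi^*\|_{1,\mu(\beta+\pi_0)},\\
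\epsilon_{\mathcal F}&:=\min_{\theta\in\Theta,\,\pi\in\Pi_\beta}\big\{\bar B_{\mathcal V}\|f_\theta-\breve f^\pi\|_{1,\mu\beta}+2h\|\tilde v^*-\tilde v^\pi\|_{1,\bar\mu}\big\},\\
\epsilon_\Theta&:=\min_{\theta\in\Theta,\,\pi\in\Pi_\beta}\big\{\bar B\,e(\theta,\pi)+2h\|\tilde v^*-\tilde v^\pi\|_{1,\bar\mu}\big\},
\end{aligned}$$

where

$$e(\theta,\pi):=\|f_\theta-\breve f^\pi\|_{1,\mu\beta}+\|w_\theta-\breve w^\pi\|_{1,\mu}+B_{\mathcal W}\sum_{s,a}\mu(s)\,|\pi_\theta(a|s)-\pi(a|s)|.$$

Let $v_\sharp$ and $\xi_\sharp$ attain $\epsilon_{\mathcal V}$ and $\epsilon_\Xi$.

**The published bound.** Theorem 6.1 of [M] asserts that every $\theta\in\Theta$ satisfies

$$\tilde J^*-\tilde J(\pi_\theta)\le\frac{\|\tilde w^{\pi_\theta}\|_\infty}{h}\{\epsilon_{\rm est}(\theta)+\varepsilon_{\rm app}\},\tag{2}$$

where

$$\varepsilon_{\rm app}:=(2+3B_{\mathcal F})\frac{\sqrt{2(2+B_{\mathcal F})\epsilon_{\mathcal V}}+4\sqrt{\epsilon_{\mathcal F}}}{h}+3\epsilon_\Theta+(B_{\mathcal F}+hB_\Pi)\epsilon_\Xi.$$

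Its proof uses two *range conditions*,

$$v_\sharp\le1/h\qquad\text{and}\qquad\xi_\sharp\le0.\tag{3}$$

The first is the hypothesis of Lemma C.1 of [M], which is applied to $v_\sharp$ in proving Eq. (28) there. The second is needed in step (b) of Eq. (30) of [M], where the sign of $\tilde\xi^*$ is invoked for $\xi_\sharp$. We assume neither, and instead keep track of the *overshoot*

$$\varepsilon_{\rm out}:=\tfrac12\|(hv_\sharp-1)_+\|_{2,\bar\mu}^2+B_{\mathcal W}B_\Pi\|(\xi_\sharp)_+\|_{1,\mu\pi_0}.$$

It vanishes under Eq. (3), and also whenever $\epsilon_{\mathcal V}=\epsilon_\Xi=0$.

## 4 Worst-Case Value and Action Value Gap

In this section, we reduce the suboptimality to the average action value gap

$$\Gamma(\pi):=\mathbb E_{\mu,\pi}[-\tilde\xi^*]\in[0,1/h].$$

The only tool is the standard flow identity, which we use again in Section 5.

**Lemma 4.1.** *For every policy $\pi$, every $p\ge0$ and every $v:\mathcal S\to\mathbb R$,*

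$$\mathbb E_{d_p^\pi,\pi}[\tilde r+\gamma\tilde{\mathcal T}v-v]=h\langle p,\tilde v^\pi-v\rangle.$$

*Proof.* The left side equals $\langle d_p^\pi,(I-\gamma\tilde{\mathcal T}^\pi)(\tilde v^\pi-v)\rangle$, and $(I-\gamma\tilde{\mathcal T}_*^\pi)d_p^\pi=hp$. □

**Corollary 4.1.** *Every policy satisfies $\tilde J^*-\tilde J(\pi)\le\|\tilde w^\pi\|_\infty\Gamma(\pi)$.*

*Proof.* An environment with the given data distribution agrees with $r$ and $T$ where $\chi=1$. Its rewards and transition probabilities on $\mathcal S$ therefore dominate $\tilde r$ and $\chi T$ entrywise. By the Neumann series, its value function dominates $\tilde v^\pi$. The truncated environment attains equality, so $\tilde J(\pi)=h\langle p_0,\tilde v^\pi\rangle$.

Lemma 4.1 with $p=p_0$ and $v=\tilde v^*$ now gives $\tilde J^*-\tilde J(\pi)=\mathbb E_{d^\pi_{p_0},\pi}[-\tilde\xi^*]$. The integrand is nonnegative and vanishes where $\mu=0$. Elsewhere, $d^\pi_{p_0}\le\|\tilde w^\pi\|_\infty\mu$. □

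## 5 Two Estimates of the Minimax Loss

In this section, we compare the loss with $-U(\tilde v^*)$ from below (Section 5.1) and from above (Section 5.2). Adding the two parts of Eq. (1) gives $\mathcal L(\theta)=\max_{v\in\mathcal V,\xi\in\Xi}\ell(\theta;v,\xi)$, where

$$\ell(\theta;v,\xi):=-U(v)+\mathbb E_{\mu,\beta}\big[f_\theta(\xi-\delta^{\rm TD}v)\big]-\mathbb E_{\mu,\pi_\theta}[\underline w_\theta\xi].\tag{4}$$

On the data support, $\tilde\xi^*=\delta^{\rm TD}\tilde v^*$. The middle term thus vanishes at $(\tilde v^*,\tilde\xi^*)$, whatever $f_\theta$ is.

We also need a continuity estimate for $U$. For $0\le u\le1/h$ and $v\ge0$,

$$U(v)-U(u)\le2h\|v-u\|_{1,\bar\mu}+\tfrac12\|(hv-1)_+\|_{2,\bar\mu}^2.\tag{5}$$

Indeed, the linear part contributes at most $h\|v-u\|_{1,\bar\mu}$ because $\mu\le\bar\mu$. For the quadratic part, $t\le1+(t-1)_+$ gives $\int_{hu}^{hv}t\,dt\le h|v-u|+\frac12(hv-1)_+^2$ at each state.

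### 5.1 Lower Estimate

**Lemma 5.1.** *Every $\theta\in\Theta$ satisfies*

$$\mathcal L(\theta)\ge-U(\tilde v^*)+h\Gamma(\pi_\theta)-(2h+B_{\mathcal F})\epsilon_{\mathcal V}-(B_{\mathcal F}+hB_\Pi)\epsilon_\Xi-\varepsilon_{\rm out}.$$

*Proof.* We have $\mathcal L(\theta)\ge\ell(\theta;v_\sharp,\xi_\sharp)$, and we bound the three terms of Eq. (4) in turn. By Eq. (5),

$$-U(v_\sharp)\ge-U(\tilde v^*)-2h\epsilon_{\mathcal V}-\tfrac12\|(hv_\sharp-1)_+\|_{2,\bar\mu}^2.$$

On the data support, $\xi_\sharp-\delta^{\rm TD}v_\sharp=(\xi_\sharp-\tilde\xi^*)+(I-\gamma\mathcal T)(v_\sharp-\tilde v^*)$. The definition of $\bar\mu$ gives $\|(I-\gamma\mathcal T)u\|_{1,\mu\beta}\le\|u\|_{1,\bar\mu}$ for all $u$, so

$$\mathbb E_{\mu,\beta}\big[f_\theta(\xi_\sharp-\delta^{\rm TD}v_\sharp)\big]\ge-B_{\mathcal F}(\epsilon_\Xi+\epsilon_{\mathcal V}).$$

Finally, $h\le\underline w_\theta\le B_{\mathcal W}$ implies $\underline w_\theta\xi_\sharp\le h\xi_\sharp+B_{\mathcal W}(\xi_\sharp)_+$. Since $\pi_\theta\le B_\Pi\pi_0$,

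$$-\mathbb E_{\mu,\pi_\theta}[\underline w_\theta\xi_\sharp]\ge h\Gamma(\pi_\theta)-hB_\Pi\epsilon_\Xi-B_{\mathcal W}B_\Pi\|(\xi_\sharp)_+\|_{1,\mu\pi_0}.$$

The three displays sum to the claim. □

### 5.2 Upper Estimate

**Lemma 5.2.** *We have $\min_\Theta\mathcal L\le-U(\tilde v^*)+2\epsilon_\Theta$.*

*Proof.* Let $(\theta,\pi)$ attain $\epsilon_\Theta$, and fix $v\in\mathcal V$ and $\xi\in\Xi$. With $d:=d^\pi_{\breve p^\pi}$,

$$\mathbb E_{\mu,\beta}[\breve f^\pi\delta^{\rm TD}v]=\mathbb E_{d,\pi}[\tilde r+\gamma\tilde{\mathcal T}v-\chi v]\overset{\rm(a)}\ge h\langle\breve p^\pi,\tilde v^\pi-v\rangle\overset{\rm(b)}\ge U(\tilde v^\pi)-U(v).\tag{6}$$

Step (a) uses $\chi v\le v$ and Lemma 4.1. Step (b) is the tangent inequality for the convex function $U$, whose gradient at $\tilde v^\pi$ is $h\breve p^\pi$.

Because $\pi\in\Pi_\beta$, we have $\mathbb E_{\mu,\beta}[\breve f^\pi\xi]=\mathbb E_{\mu,\pi}[\breve w^\pi\xi]$. Eq. (4) can therefore be written as

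$$\begin{aligned}
\ell(\theta;v,\xi)={}&-U(v)-\mathbb E_{\mu,\beta}[\breve f^\pi\delta^{\rm TD}v]\\
&+\mathbb E_{\mu,\beta}\big[(f_\theta-\breve f^\pi)(\xi-\delta^{\rm TD}v)\big]+\mathbb E_{\mu,\pi}\big[(\breve w^\pi-\underline w_\theta)\xi\big]+(\mathbb E_{\mu,\pi}-\mathbb E_{\mu,\pi_\theta})[\underline w_\theta\xi].
\end{aligned}$$

By Eqs. (6) and (5), the first line is at most $-U(\tilde v^\pi)\le-U(\tilde v^*)+2h\|\tilde v^*-\tilde v^\pi\|_{1,\bar\mu}$. In the second line, $|\xi-\delta^{\rm TD}v|\le2\bar B$ and $|\xi|\le\bar B$. Also $|\breve w^\pi-\underline w_\theta|\le|\breve w^\pi-w_\theta|$, since $\breve w^\pi\ge h$. The second line is thus at most $2\bar B\,e(\theta,\pi)$. Maximizing over $v$ and $\xi$ proves the claim. □

## 6 Guarantees for Worst-Case Minimax Reinforcement Learning

We now derive the suboptimality bound (Section 6.1) and the sample complexity (Section 6.2), and then show that the overshoot cannot be omitted (Section 6.3).

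### 6.1 The Suboptimality Bound

Let

$$\varepsilon_{\rm lin}:=(2h+B_{\mathcal F})\epsilon_{\mathcal V}+2\epsilon_\Theta+(B_{\mathcal F}+hB_\Pi)\epsilon_\Xi.$$

**Theorem 6.1.** *For any data distribution and every $\theta\in\Theta$,*

$$\tilde J^*-\tilde J(\pi_\theta)\le\frac{\|\tilde w^{\pi_\theta}\|_\infty}{1-\gamma}\{\epsilon_{\rm est}(\theta)+\varepsilon_{\rm lin}+\varepsilon_{\rm out}\}.\tag{7}$$

*Proof.* Subtracting Lemma 5.2 from Lemma 5.1 gives $\epsilon_{\rm est}(\theta)\ge h\Gamma(\pi_\theta)-\varepsilon_{\rm lin}-\varepsilon_{\rm out}$. Apply Corollary 4.1. □

**Corollary 6.1** (Theorem 6.1 of [M]). *Eq. (7) also holds with $\varepsilon_{\rm app}$ in place of $\varepsilon_{\rm lin}$. In particular, Eq. (2) holds whenever $\varepsilon_{\rm out}=0$, and hence under Eq. (3).*

*Proof.* The first term of $\varepsilon_{\rm app}$ is at least $(2+3B_{\mathcal F})\sqrt{\epsilon_{\mathcal V}}$. If $\epsilon_{\mathcal V}\le1$, then $\varepsilon_{\rm lin}\le\varepsilon_{\rm app}$ term by term. Otherwise $\varepsilon_{\rm app}>1\ge h\Gamma(\pi_\theta)$, and Corollary 4.1 suffices. □

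A learner can always enforce Eq. (3) by replacing each $v$ with $\min\{v,1/h\}$ and each $\xi$ with $\min\{\xi,0\}$. This increases none of the errors or scale factors. Eq. (2) therefore always holds for the loss built from the clipped classes, with the $\varepsilon_{\rm app}$ of the original classes.

The proof also shows that the quadratic regularizer is optional. Multiply the second summands of $U$ and of $\breve p^\pi$ by any $\lambda\in[0,1]$. Eqs. (5) and (6) and the bound $\breve w^\pi\ge h$ remain valid. Theorem 6.1 thus holds even for $\lambda=0$, with $\epsilon_\Theta$ measured against the modified weights.

### 6.2 Sample Complexity Analysis

For a transition $z=(s,a,r,s')$, let

$$\begin{aligned}
\hat\ell_z(\theta;v,\xi):={}&-hv(s)-\tfrac{h^2}2\{v(s)^2+\gamma v(s')^2\}+f_\theta(s,a)\{\xi(s,a)-r-\gamma v(s')+v(s)\}\\
&-\underline w_\theta(s)\sum_{a'}\pi_\theta(a'|s)\xi(s,a').
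\end{aligned}$$

Its mean is $\ell(\theta;v,\xi)$, and its absolute value is at most

$$B_{\rm all}:=hB_{\mathcal V}+h^2B_{\mathcal V}^2+B_{\mathcal F}\bar B_{\mathcal V}+(B_{\mathcal F}+B_{\mathcal W})B_\Xi.$$

The empirical loss $\hat{\mathcal L}(\theta)$ is the maximum over $(v,\xi)$ of the sample mean of $\hat\ell_z$. Let $\tilde C_\infty:=\max_\theta\|\tilde w^{\pi_\theta}\|_\infty$.

**Corollary 6.2** (Corollary 6.3 of [M]). *Suppose that $\mathcal N:=|\mathcal V||\Theta||\Xi|$ is finite and $\varepsilon_{\rm app}=0$. Let $\hat\theta$ minimize $\hat{\mathcal L}$, and let $\epsilon>0$ and $\delta\in(0,1)$. Then $\tilde J^*-\tilde J(\pi_{\hat\theta})\le\epsilon$ with probability at least $1-\delta$, provided that*

$$n\ge\frac{8B_{\rm all}^2\tilde C_\infty^2}{\epsilon^2(1-\gamma)^2}\ln\frac{2\mathcal N}\delta.$$

*Proof.* By the inequality of Hoeffding (1963), a mean of $n$ independent variables in $[-B,B]$ deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/(2B^2)}$. Take $t:=B_{\rm all}\sqrt{2\ln(2\mathcal N/\delta)/n}$. A union bound over the $\mathcal N$ triples gives $\max_\Theta|\hat{\mathcal L}-\mathcal L|\le t$ with probability at least $1-\delta$. On this event, $\epsilon_{\rm est}(\hat\theta)\le2t$.

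The hypothesis $\varepsilon_{\rm app}=0$ forces $\epsilon_{\mathcal V}=\epsilon_\Theta=\epsilon_\Xi=0$, so $\varepsilon_{\rm lin}=\varepsilon_{\rm out}=0$. Theorem 6.1 then bounds the suboptimality by $2t\tilde C_\infty/h\le\epsilon$. □

### 6.3 Necessity of the Range Conditions

Corollary 6.1 differs from the printed statement of [M] only when Eq. (3) fails. In that case the printed statement can be false.

**Proposition 6.1.** *Eq. (2) has counterexamples with two states, two actions, full data support and finite classes in each of the following cases:*

i) *$v_\sharp\le1/h$ holds, but $\xi_\sharp\le0$ does not;*

ii) *$\xi_\sharp\le0$ holds, but $v_\sharp\le1/h$ does not.*

*Proof (sketch).* In the first case, a large weight at one state magnifies a small positive value of $\xi_\sharp$ and hides a wrong action at the other state. In the second, $v_\sharp$ has a spike that is small in $L^1$ but large in $L^2$, so the minimum in Eq. (1) never selects it. Appendix A gives the complete calculation. □

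## 7 Conclusion

The guarantee for worst-case minimax RL follows from two estimates of one payoff. The best approximations of the optimal value and advantage functions give the lower estimate, and a visitation weight gives the upper one. This shortens the proof, removes the square roots from the bound, and identifies the range conditions that the published statement needs.

The coefficient $\|\tilde w^{\pi_\theta}\|_\infty$ is the same as in [M] and depends on the learned policy. It enters only through Corollary 4.1, so any sharper way of converting $\Gamma(\pi)$ into suboptimality can be combined directly with Lemmas 5.1 and 5.2.

## A Proofs of Section 6

### A.1 Proof of Proposition 6.1

*Proof.* Let $\mathcal S=\{x,y\}$, $\mathcal A=\{0,1\}$ and $\gamma=1/2$. Action $a$ pays $a$ and leaves the state unchanged. Let $\beta=\pi_0$ be uniform, and let $p_0=\mu$ have full support. Then

$$\tilde J(\pi)=\mathbb E_{\mu,\pi}[a],\qquad\tilde w^\pi=1,\qquad\tilde v^*=2,\qquad\tilde\xi^*=a-1,\qquad\bar\mu=\tfrac32\mu.$$

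Let $\pi^a$ be the policy that always plays $a$. The optimal policy $\pi^1$ has $\breve w^{\pi^1}=5/2$ and $\breve f^{\pi^1}=5a$. Take $\Theta=\{\theta^*,\theta\}$, where $\theta^*$ is the triple $(5a,\,5/2,\,\pi^1)$. Thus $\epsilon_\Theta=\epsilon_{\mathcal F}=0$. In both cases below, $B_{\mathcal F}=5$ and $B_\Pi=2$.

**Case i).** Let $\mu$ be uniform, $0<\eta<1/48$, $\mathcal V=\{2\}$ and $\Xi=\{\xi\}$ with $\xi=a-1+\eta$. Let $\pi_\theta$ play $0$ at $x$ and $1$ at $y$, and set

$$f_\theta=5a,\qquad w_\theta(x)=\tfrac52,\qquad w_\theta(y)=\tfrac52(1+1/\eta).$$

The two parameters share the same $f$, and

$$\mathbb E_{\mu,\pi_\theta}[\underline w_\theta\xi]=\tfrac54(\eta-1)+\tfrac54(\eta+1)=\tfrac52\eta=\mathbb E_{\mu,\pi^1}[\underline w_{\theta^*}\xi].$$

Their losses are therefore equal, and $\epsilon_{\rm est}(\theta)=0$. Since $\epsilon_{\mathcal V}=0$ and $\epsilon_\Xi=2\eta$, the right side of Eq. (2) is $24\eta<1/2$. The left side is $1/2$.

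**Case ii).** Let $M\ge13$, $\mu(y)=M^{-3}$ and $\Xi=\{\tilde\xi^*\}$. Let $\mathcal V$ consist of the constant $3$ and the function $v_1$ with $v_1(x)=2$ and $v_1(y)=2+M^2$. Then $\epsilon_\Xi=0$ and $\epsilon_{\mathcal V}=3/(2M)$. Let $\theta$ be the triple $(1-a,\,1/2,\,\pi^0)$.

Both parameters satisfy $f\beta=\underline w\pi$, so the second part of Eq. (1) vanishes. Using $\delta^{\rm TD}v=a-v/2$, we find

$$K(v,f_{\theta^*})=\tfrac74+\tfrac3{16}\langle\mu,(v-2)^2\rangle,\qquad K(v,f_\theta)=\big\langle\mu,\tfrac3{16}v^2+\tfrac14v\big\rangle.$$

At $v=3$ these equal $31/16$ and $39/16$. At $v=v_1$ both are at least $3M/16\ge39/16$. Hence $\mathcal L(\theta)=-39/16<-31/16=\mathcal L(\theta^*)$, and $\epsilon_{\rm est}(\theta)=0$. The right side of Eq. (2) is $68\sqrt{21/M}$, which tends to zero as $M\to\infty$. The left side is $1$. □
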